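# Late Interaction Simulates Cross-Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-encoders (CE) let a query and a document interact in every Transformer layer. Late-interaction models such as ColBERT and LITE encode them separately and only combine dot products. Late interaction is known to be exponentially more compact than a dual encoder (DE), but its guarantees for imitating a CE have been exponential in the input length $n$. We prove that quasi-polynomial dimension suffices for every constant-depth softmax CE with polylogarithmic norm bounds, whatever its width. LITE then matches the CE on every query-document pair with one token per side, and ColBERT does so with $O(n)$ dot products. This difference is unavoidable. With any constant number of tokens ColBERT needs dimension $2^{n^{1-\delta}}$, and with one query token and $L$ document tokens its optimal log-dimension is $n/L$ up to a factor $n^{\delta}$, for any $\delta>0$. We also show that a single vector suffices for first-stage retrieval: with high probability, one inner-product search in quasi-polynomial dimension returns a document whose CE score is nearly the best in the corpus.

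## 1 Introduction

Transformer rankers come in three forms. A *cross-encoder* (CE) reads the query and the document together (Nogueira and Cho, 2019). A *dual encoder* (DE) maps each to a vector and takes a dot product. A *late-interaction* model maps the query to $L_1$ vectors and the document to $L_2$ vectors, and reduces their $L_1L_2$ dot products to a score. ColBERT uses a fixed sum-max reduction (Khattab and Zaharia, 2020), while LITE learns the reduction with an MLP (Ji et al., 2024). The factorized models are commonly distilled from a CE, and judged by how much of its quality they retain.

Ji et al. found that LITE comes close to its CE teacher, and stays ahead of ColBERT when the number of document tokens is cut. They proved that LITE is a universal approximator. They asked whether ColBERT is one, and whether their approach can serve the retrieval phase. However, their proof has the scorer tabulate the target, so the model is exponentially large in the input length. At that size a DE can also represent anything.

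The informative comparison is therefore at smaller sizes. There, ColBERT can be exponentially more compact than a DE (Agarwal et al., 2026). One might expect a second exponential gap between late interaction and CEs, which interleave several rounds of interaction.

**Contributions.** We show that for CEs with bounded norms there is no such gap, and we identify what the choice of scorer changes. Table 1 summarizes the results.

| Student | Guarantee | $\log_2$ of token dimension | Theorem |
|---|---|---|---|
| LITE, $L_1=L_2=1$ | every pair | $\mathrm{polylog}\,n$ | 3.1 |
| ColBERT, $L_1L_2\approx n$, $L_2\ge2$ | every pair | $\mathrm{polylog}\,n$ | 3.2 |
| ColBERT, $L_1=1$, $2\le L_2\le n$ | every pair | between $n^{1-\delta}/L_2$ and $\tilde O(n/L_2)$ | 3.2, 3.4 |
| DE, or ColBERT with $O(1)$ tokens | every pair | at least $n^{1-\delta}$ | 3.4 |
| DE | retrieval with probability $1-\eta$ | $\mathrm{polylog}\,n\cdot\log(1/\eta)$ | 3.3 |

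*Table 1: Worst-case cost of matching a bounded CE (Section 2.1) to constant accuracy. Here $\delta>0$ is any constant.*

The upper bounds follow from one structural result: a bounded softmax Transformer of any width is approximated by random polynomials of polylogarithmic degree. We also show that their dependence on depth, norm and accuracy has the optimal form (cf. Theorem 3.5).

## 2 Background

Queries $q$ and documents $d$ are strings of $n$ tokens from a vocabulary of size $V\ge2$. Logarithms are to base 2.

### 2.1 Cross-encoders

A CE reads a sequence $x$ of $m\ge2n$ tokens. It consists of $q$, $d$, and fixed tokens such as separators or a prompt. Hidden states lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^w$, where the width $w$ is arbitrary. The initial state $\mathbf h_i^0\in\mathbb B$ is any function of $i$ and $x_i$.

There are $\Delta$ layers with $H$ heads each. In layer $\ell$, a head at position $i$ computes

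$$
\mathbf z=\frac{\sum_{j\in J}e^{a_j}\,\mathbf h_j^{\ell-1}}{\sum_{j\in J}e^{a_j}},\qquad a_j=A_j(\mathbf h_i^{\ell-1},\mathbf h_j^{\ell-1}),
$$

where $J\subseteq[m]$ is a nonempty mask. The new state and the final score are

$$
\mathbf h_i^\ell=F(\mathbf h_i^{\ell-1},\mathbf z_1,\dots,\mathbf z_H)\in\mathbb B,\qquad s(q,d)=\rho(\mathbf h_1^\Delta)\in[0,1].
$$

The objects $J$, $A_j$ and $F$ may vary with the layer and position, and the first two also with the head. For some $\Lambda\ge1$ we assume:

- each logit function $A_j$ is $\Lambda$-Lipschitz in each argument;
- $F$ is $\Lambda$-Lipschitz with respect to the largest change in any of its arguments;
- $\rho$ is $\Lambda$-Lipschitz.

A standard Transformer has this form once its states are rescaled. The map $F$ absorbs the value and output matrices, the residual connection, the feedforward network and stabilized layer normalization. We assume nothing about numerical precision.

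A family of CEs is *bounded* if $\Delta=O(1)$, $m,V\le\mathrm{poly}(n)$ and $H,\Lambda\le\mathrm{polylog}\,n$. This permits logits of order $\log m$, so a head can concentrate on a single token. Bounded CEs compute every relevance rule given by a constant-depth, polynomial-size Boolean circuit (cf. Lemma B.1).

### 2.2 Late-interaction scorers

A late-interaction model maps $q$ to tokens $\mathbf q_1,\dots,\mathbf q_{L_1}\in\mathbb R^P$, and separately maps $d$ to $\mathbf d_1,\dots,\mathbf d_{L_2}\in\mathbb R^P$. ColBERT outputs

$$
\sum_{i\le L_1}\max_{j\le L_2}\mathbf q_i^\top\mathbf d_j .
$$

The case $L_1=1$ is the model of Luan et al. (2021), and $L_1=L_2=1$ is a DE. LITE applies a ReLU network to the matrix $(\mathbf q_i^\top\mathbf d_j)_{i,j}$.

A model *$\epsilon$-approximates* $s$ if its output is within $\epsilon$ of $s(q,d)$ on every pair. It has *size* at most $S$ if $P$ and all token norms are at most $S$. Such a model can be converted to unit-norm tokens by dividing all dot products by $S^2$ and adding two padding coordinates. Our lower bounds allow arbitrary encoders.

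### 2.3 Limitations of existing theory

*Capacity of retrieval models.* The universality theorems for DEs (Menon et al., 2022) and LITE give no subexponential size bound. Weller et al. (2025) limit DEs through sign-rank. Dhulipala et al. (2024) approximate the sum-max score by single vectors. Jayaram (2026) and Jayaram et al. (2026) nearly match that construction with lower bounds, and Agarwal et al. (2026) separate the two models for ranking. Killingback et al. (2026) study the capacity of sum-max and variants of it. To our knowledge, no earlier work gives a subexponential simulation of multi-layer CEs with sharp softmax attention.

*Transformers and circuits.* Transformers lie in $\mathsf{AC}^0$ if they use unique hard attention (Hao et al., 2022) or constant-precision arithmetic (Li et al., 2024; London and Kanade, 2025). With growing precision and padding they reach $\mathsf{TC}^0$ (Svete et al., 2026). These results do not give low-degree polynomials for exact softmax attention. Once we have such polynomials, we use classical tools from the polynomial method, which we credit where they appear.

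## 3 Simulating cross-encoders

Fix a CE and an accuracy $\epsilon\in(0,1/4]$. For a sufficiently large absolute constant $C$, let

$$
\Gamma:=2H\Lambda\Delta\log(mV/\epsilon),\qquad D:=\Gamma^{C\Delta}/\epsilon^2 .
$$

The width $w$ does not appear. For a bounded CE and $\epsilon\ge1/\mathrm{polylog}\,n$, we have $D=\mathrm{polylog}\,n$.

### 3.1 Simulation with LITE

**Theorem 3.1 (One dot product suffices for LITE).** *There are $P\le2^D$ and encoders $\mathbf u(q)\in[0,1)^P$ and $\mathbf v(d)\in\{0,1\}^P$ such that, for all $q$ and $d$,*

$$
\Big|\,2\,\mathrm{dist}\big(\mathbf u(q)^\top\mathbf v(d),\,\mathbb Z\big)-s(q,d)\Big|\le\epsilon .
$$

*On $[0,P]$, the scorer $y\mapsto2\,\mathrm{dist}(y,\mathbb Z)$ is a two-layer ReLU network with $2P$ units. It is also a deeper ReLU network with $O(\log 2P)$ units.*

Thus all rounds of interaction in the CE collapse into a fixed function of one number. This also makes batch scoring cheap. Given the encodings of $N=P^6$ queries and $N$ documents, fast rectangular matrix multiplication (Coppersmith, 1982) yields all $N^2$ scores with $O(D^2)$ arithmetic operations per pair, as in Williams (2014).

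The proofs of Theorems 3.1–3.3 are given in Appendix A. The main step replaces each attention average by a few sampled positions. Each sample is an argmax, and an argmax has a low-degree random polynomial. Direct sampling would cost a factor $\epsilon^{-2}$ in every layer. We pay that factor only once, by sampling from a coarse attention pattern and correcting it at several levels of accuracy.

### 3.2 Simulation with ColBERT

**Theorem 3.2 (Tokens versus dimension for ColBERT).** *For every $L_1\ge1$ and $L_2\ge2$, some ColBERT model with these token counts $\epsilon$-approximates $s$ and has size $S$ with*

$$
\log S\le D\Big(1+\frac{n}{\epsilon L_1L_2}\Big)+\log L_2 .
$$

For a bounded CE and constant $\epsilon$, quasi-polynomial size is reached with $n$ document tokens and one query token. It is also reached with two document tokens and $n$ query tokens. So the hand-crafted reduction can imitate every bounded CE, which answers a quantitative form of the question of Ji et al.

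### 3.3 First-stage retrieval with a single vector

A retriever need not score every pair correctly. It is enough that it never overrates a document and rarely underrates one.

**Theorem 3.3 (Retrieval with a DE).** *For every $\eta\in(0,1/2]$ there is a DE with a fixed document encoder $\mathbf v$, a random query encoder $\mathbf u$, and size $S$ with $\log S\le D\log(1/\eta)$, such that:*

1. *always, $\mathbf u(q)^\top\mathbf v(d)\le s(q,d)+\epsilon/2$ for all $q$ and $d$;*
2. *for each $q$ and $d$, with probability at least $1-\eta$, $\mathbf u(q)^\top\mathbf v(d)\ge s(q,d)-\epsilon/2$.*

*Hence, for every query and every corpus, with probability at least $1-\eta$ the document with the largest dot product has a CE score within $\epsilon$ of the best in the corpus.*

The dimension does not depend on the corpus size. The hard relevance rule of Agarwal et al. (2026) is a constant-depth circuit, so the theorem applies to it. Their exponential lower bound therefore depends on requiring perfect recall.

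In all three theorems, the document features are indicators of short patterns of (position, token) pairs. They do not depend on the teacher's weights, so one index serves all CEs with the same parameter bounds. The encoders can be taken to be wide one-layer Transformers: uniform attention gathers the one-hot codes, a ReLU layer forms the patterns, and linear maps output the tokens.

### 3.4 Limitation of sum-max with few tokens

**Theorem 3.4 (ColBERT needs many tokens).** *For every $\delta\in(0,1)$ there is a bounded family of CEs, with $V=2$, $H=1$, width $O(\log n)$ and scores in $\{0,1\}$, for which the following holds when $n$ is large. Every ColBERT model that $\frac14$-approximates $s$ satisfies*

$$
\text{(a)}\quad L_2^{L_1}\log(2P)\ge n^{1-\delta}.
$$

*If the model has size $S$, it also satisfies*

$$
\text{(b)}\quad L_1L_2^2\log^3(2S)\ge n^{1-\delta}.
$$

The proof is given in Appendix B. Part (a) places no restriction on norms or precision. For $L_1=1$ it shows that the whole trade-off in Theorem 3.2 is tight up to a factor $n^\delta$ and logarithms. Part (b) shows that, with $O(1)$ document tokens and quasi-polynomial size, almost $n$ query tokens are necessary.

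Together with Theorem 3.1, this separates the two scorers. At the same constant token budget, LITE needs dimension $2^{\mathrm{polylog}\,n}$ and ColBERT needs $2^{\Omega(n^{1-\delta})}$.

### 3.5 Optimality of the dimension

**Theorem 3.5 (The form of $D$ is optimal).** *There are absolute constants $c,k_0>0$ such that the following hold.*

*(a) Suppose $k:=\min\{n,\lfloor\Lambda^{2\Delta}/(2000\epsilon^2)\rfloor\}\ge k_0$. There is a CE with $V=2$, $H=1$ and $m=2n$ such that, in every ColBERT or LITE model that $\epsilon$-approximates it, one of $L_1$, $L_2$, $P$ or the number of ReLU units in the scorer is at least $2^{ck}$.*

*(b) Suppose $\Lambda,\Delta\ge2$ are integers and $n=\Lambda^\Delta\ge k_0$. There is a CE with $V=2$, $H=1$, $m=2n$ and width one with the following property. Every random DE of size $S$ that is within $\frac14$ of $s$ on each pair with probability at least $\frac23$ has $\log(2S)\ge c\Lambda^{\Delta/4}$.*

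The proof is given in Appendix C. When $\Lambda\ge H\Delta\log(mV/\epsilon)$ and $n\ge\Lambda^{2\Delta}/\epsilon^2$, our upper and lower exponents both have the form $\Lambda^{\Theta(\Delta)}/\epsilon^2$. The teachers in (a) have large feedforward networks. Part (b) shows that, for retrieval, even very small teachers force an exponent $\Lambda^{\Omega(\Delta)}$. In particular, Theorem 3.3 needs the norm bound.

## 4 Conclusion

Up to a quasi-polynomial dimension, late interaction is as expressive as a bounded cross-encoder. The scorer determines the number of tokens: an oscillating MLP needs one, while sum-max needs polynomially many. A single dot product with no scorer already suffices for retrieval with high probability.

## Limitations

These results concern representation. The dimensions are far above those used in practice, and we do not show that training finds the constructions. For polynomial-size teachers, we do not know whether ColBERT or one-token LITE can have polynomial size. When both $L_1$ and $L_2$ grow, a gap remains between $L_1L_2$ in Theorem 3.2 and $L_1L_2^2$ in Theorem 3.4(b). The hard teachers in Theorem 3.4 use a fixed prompt of polynomial length.

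## A Proof of Theorems 3.1–3.3

An *input* $x$ is a pair $(q,d)$ together with the fixed tokens. Let

$$
\kappa:=\lceil2n\log V\rceil+2,\qquad M:=m+\kappa,\qquad Q:=\lceil4/\epsilon\rceil .
$$

There are at most $2^{\kappa-2}$ inputs. Note that $\log M$, $\log V$ and $\log Q$ are all $O(\Gamma)$. We write $D'$ for a quantity $\Gamma^{O(\Delta)}/\epsilon^2$ whose absolute constant may change between occurrences.

Polynomials are in the variables $X_{i,v}=\mathbb 1[x_i=v]$. Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative. We say $p$ has *complexity* at most $E$ if $\deg p\le E$ and $\|p\|\le2^E$. A family $(p_\sigma)$ is *correct* for a function $g$ at $x$ if $p_\sigma(x)=\mathbb 1[g(x)=\sigma]$ for every $\sigma$.

**Proposition A.1.** *There is a function $g$ from inputs to $\{0,\dots,Q\}$ with $|g/Q-s|\le\epsilon/2$ everywhere, such that the following holds. For every integer $\nu\ge1$ there is a random family $(p_0,\dots,p_Q)$ of integer polynomials of complexity at most $\nu D'$ that is correct for $g$ at each input with probability at least $1-2^{-\nu}$.*

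We prove this through an intermediate model. A *program* is a finite rooted tree with outputs at its leaves. It is run on $x$ by following a path from the root. Each internal node is of one of two kinds, defined recursively.

- A *read* node has a position $i$ and branches on $x_i$.
- A *select* node has at most $M$ programs $\Pi_1,\Pi_2,\dots$ with real outputs. It branches on the least $j$ that maximizes $\Pi_j(x)$.

For $\mu\ge1$, define the *$\mu$-cost* as follows. A read node costs 1. A select node costs $\mu(1+c)$, where $c$ is the largest $\mu$-cost among its programs. A program costs the largest total along a root-to-leaf path. Running programs one after another adds their costs, even if each is chosen using earlier outputs. Computing with outputs already obtained is free.

### A.1 From attention to programs

Let $\alpha_\ell:=\frac{\epsilon}{4\Lambda}(4800\Lambda^2)^{-(\Delta-\ell)}$. Fix $t:=\lceil C_1\Delta^2\log(H\Lambda mV/\epsilon)\rceil$, with the absolute constant $C_1$ so large that

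$$
t\ge\log(2400\Lambda/\alpha_0)+1,\qquad(2mHt)^\Delta e^{-t}\le\frac1{2\kappa}.\tag{1}
$$

For the second inequality, use $\Delta\ln t\le\Delta\sqrt t\le t/\sqrt{C_1}$. Note that $t=\Gamma^{O(1)}$.

The next lemma combines Gumbel-max sampling, importance weighting and multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

**Lemma A.2.** *For every $0\le\ell\le\Delta$, $i\in[m]$ and $\alpha\in[\alpha_\ell,1]$, there is a random program with outputs in $\mathbb B$ such that:*

1. *on each input, its output is within $\alpha$ of $\mathbf h_i^\ell$ except with probability $(2mHt)^\ell e^{-t}$;*
2. *for every $\mu\ge1$, its $\mu$-cost is at most $B^\ell/\alpha^2$, where $B:=C_2H\Lambda^4t^4\mu$ and $C_2$ is an absolute constant.*

*Proof.* For $\ell=0$, read $x_i$. For $\ell\ge1$, let $K:=\lceil\log(1200\Lambda/\alpha)\rceil$. Then $2^K\le2400\Lambda/\alpha$, and $K+1\le t$ by (1).

For each $j\in[m]$ and $0\le k\le K$, draw once a program that estimates $\mathbf h_j^{\ell-1}$ to accuracy $2^{-k}/(2\Lambda)$. This accuracy lies in $[\alpha_{\ell-1},1]$, so the induction hypothesis applies. Call its output $\mathbf h_{j,k}$. Whenever we need $\mathbf h_{j,k}$, we rerun this same program. For the error analysis, fix $x$ and condition on all $m(K+1)$ estimates being accurate.

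*Estimating one head.* Let $a_j$ be the true logits and $\mathbf z$ the true output. Let $a_{j,k}:=A_j(\mathbf h_{i,k},\mathbf h_{j,k})$, so that $|a_{j,k}-a_j|\le2^{-k}$. Let $\pi$ be the distribution on $J$ proportional to $e^{a_{j,0}}$. Define vectors in $\mathbb R^{1+w}$ by

$$
Y_j:=e^{a_j-a_{j,0}}\,(1,\mathbf h_j^{\ell-1}),\qquad Y_{j,k}:=e^{a_{j,k}-a_{j,0}}\,(1,\mathbf h_{j,k}),\qquad Y_{j,-1}:=0 .
$$

Then $\mathbb E_{j\sim\pi}Y_j=(y,y\mathbf z)$ for some $y\ge1/e$. Since $|a_j-a_{j,0}|\le1$ and $|a_{j,k}-a_{j,0}|\le2$,

$$
\|Y_{j,k}-Y_j\|\le(\sqrt2\,e^2+e/2)\,2^{-k}\le12\cdot2^{-k}.
$$

Hence $Z_{j,k}:=Y_{j,k}-Y_{j,k-1}$ has norm at most $36\cdot2^{-k}$. This includes $k=0$, where the norm is at most $\sqrt2$.

One select node draws a sample from $\pi$. Its $j$-th program outputs $a_{j,0}+\xi_j$, where the $\xi_j$ are fresh independent standard Gumbel variables, and the maximizer has law $\pi$.

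For each $k$, draw $N_k:=t(K+1)^24^{K-k}$ such samples $j$, and let $\bar Z_k$ be the average of their vectors $Z_{j,k}$. For $N$ i.i.d. Euclidean vectors of norm at most $b$, the expected error of their average is at most $b/\sqrt N$. By the bounded-differences inequality, the error is at most $b(1+\sqrt{2t})/\sqrt N\le3b\sqrt{t/N}$, except with probability $e^{-t}$. So, except with probability $(K+1)e^{-t}$,

$$
\Big\|\sum_{k=0}^K\bar Z_k-(y,y\mathbf z)\Big\|\le(K+1)\frac{108\cdot2^{-K}}{K+1}+12\cdot2^{-K}=120\cdot2^{-K}\le\frac1{10}.
$$

Write $\sum_k\bar Z_k=(\hat y,\hat{\mathbf y})$. Then $\hat y\ge1/4$ and $\|\hat{\mathbf y}-\hat y\mathbf z\|\le240\cdot2^{-K}$. Thus the projection of $\hat{\mathbf y}/\hat y$ onto $\mathbb B$ is within $960\cdot2^{-K}\le\alpha/\Lambda$ of $\mathbf z$. This projection is our estimate of the head. If $\hat y\le0$, we use the estimate $0$.

*Error.* The program outputs $F$ applied to $\mathbf h_{i,K}$ and the $H$ head estimates. All arguments are accurate to $\alpha/\Lambda$, so the output is accurate to $\alpha$. The failure probability is at most

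$$
mt\,(2mHt)^{\ell-1}e^{-t}+Ht\,e^{-t}\le(2mHt)^\ell e^{-t}.
$$

*Cost.* Computing $\mathbf h_{j,k}$ costs at most $c_k:=4\Lambda^24^kB^{\ell-1}$. A sample at level $k$ uses one select node, of cost at most $\mu(1+2c_0)$. It then uses the estimates for positions $i$ and $j$ at levels $0$, $k-1$ and $k$. Its cost is therefore at most $9\mu c_k$. The product $N_kc_k$ does not depend on $k$, and the total cost is at most

$$
c_K+9\mu H\sum_{k=0}^KN_kc_k\le40\,Ht^4\mu\Lambda^2\,4^KB^{\ell-1}\le B^\ell/\alpha^2
$$

for $C_2=40\cdot2400^2$. ∎

We now remove the randomness, following Ajtai and Ben-Or (1984).

**Lemma A.3.** *Some program computes a function $g$ with values in $\{0,\dots,Q\}$ and $|g/Q-s|\le\epsilon/2$ everywhere. Its $\mu$-cost is at most $\mu^{\Delta+2}D'$ for all $\mu\ge1$.*

*Proof.* Apply $\rho$ to the estimate of $\mathbf h_1^\Delta$ with accuracy $\alpha_\Delta$. By (1), on each input the result is within $\epsilon/4$ of $s$ except with probability $1/(2\kappa)$. Take independent copies $\Pi_{ab}$ for $a,b\in[\kappa]$, and let $G:=\max_a\min_b\Pi_{ab}$.

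If $G(x)>s(x)+\epsilon/4$, all copies in some row fail. This has probability at most $\kappa(2\kappa)^{-\kappa}\le2^{-\kappa}$. If $G(x)<s(x)-\epsilon/4$, every row contains a failure. This also has probability at most $2^{-\kappa}$. By a union bound, some choice of the copies gives $|G-s|\le\epsilon/4$ on all inputs. Let $g$ be the integer nearest to $QG$.

A maximum or minimum of programs is computed by a select node followed by a rerun of the winner. Each of the two steps multiplies the cost bound by at most $3\mu$. ∎

### A.2 From programs to polynomials

This step uses the standard random polynomial for OR (Tarui, 1993; Aspnes et al., 1994).

**Lemma A.4.** *Let $\tau\ge1$ be an integer, $\lambda:=8\tau(\lceil\log M\rceil+1)+1$ and $W:=2MV$. Suppose a program has $\lambda$-cost $c$ and $M$-cost $c'$. Then there is a random family $(p_\sigma)$ of integer polynomials, indexed by its outputs, with $\deg p_\sigma\le c$ and $\sum_\sigma\|p_\sigma\|\le W^c$. The family is correct at each input except with probability $c'e^{-\tau}$.*

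*Proof.* For each $l=1,\dots,\lceil\log M\rceil+1$, draw $8\tau$ independent sets $T\subseteq[M]$, including each element independently with probability $2^{-l}$. Let

$$
\mathrm{NOR}(b):=\prod_T\Big(1-\sum_{j\in T}b_j\Big),
$$

a product of $\lambda-1$ factors. Clearly $\mathrm{NOR}(0)=1$. Suppose $b\in\{0,1\}^M$ has $r\ge1$ ones, and take $l=\lceil\log r\rceil+1$, so that $r2^{-l}\in(\frac14,\frac12]$. A set at this level contains exactly one of the ones with probability at least $r2^{-l}(1-r2^{-l})\ge\frac18$. So $\mathrm{NOR}(b)=0$ except with probability $e^{-\tau}$.

We induct on the nesting of select nodes. We first build a family for the branch taken at a single node. For a read node, use $(X_{i,v})_v$.

For a select node, let $(p_{j,\sigma})_\sigma$ be the family for $\Pi_j$. Let $c_0$ and $c_0'$ be the largest $\lambda$-cost and $M$-cost among the $\Pi_j$. Say that $(j',\sigma')$ *beats* $(j,\sigma)$ if $\sigma'>\sigma$, or if $\sigma'=\sigma$ and $j'<j$. Define

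$$
b^{j,\sigma}_{j'}:=\sum_{\sigma':\ (j',\sigma')\text{ beats }(j,\sigma)}p_{j',\sigma'},\qquad p_j:=\sum_\sigma p_{j,\sigma}\,\mathrm{NOR}(b^{j,\sigma}),
$$

with unused coordinates of $b^{j,\sigma}$ set to zero.

Suppose all the families for the $\Pi_j$ are correct at $x$. Then only the term $\sigma=\Pi_j(x)$ contributes to $p_j(x)$. Its vector $b^{j,\sigma}(x)$ is Boolean, is determined by $x$, and vanishes exactly when $j$ is selected. So the failure probability is at most $M(c_0'+1)e^{-\tau}$. The degree is at most $\lambda c_0$, and

$$
\sum_j\|p_j\|\le MW^{c_0}(1+MW^{c_0})^{\lambda-1}\le W^{\lambda(1+c_0)}.
$$

For a whole tree, give each leaf the product of the branch polynomials along its path, and sum over leaves with the same output. Suppose the families on the true path are correct at $x$. Then the true leaf gets the value 1. Every other leaf gets a zero factor where its path leaves the true one, whatever its remaining factors are. Failure probabilities and degrees add along a path. The norm bound follows by induction on the height of the tree. ∎

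*Proof of Proposition A.1.* Apply Lemma A.4 to the program of Lemma A.3. Its $M$-cost is at most $M^{\Delta+2}D'$, so some $\tau=\Gamma^{O(1)}$ makes the failure probability at most $1/8$. Then $\lambda=\Gamma^{O(1)}$, so the polynomials have complexity at most $D'$.

Take $2\nu-1$ independent families. For each $\sigma$, substitute the copies of $p_\sigma$ into the multilinear polynomial for majority. That polynomial has integer coefficients and norm at most $3^{2\nu-1}$. It becomes constant once $\nu$ of its arguments are fixed to the same bit. Hence the new family is correct whenever $\nu$ of the old ones are. This fails with probability at most $2^{2\nu-1}8^{-\nu}\le2^{-\nu}$. ∎

### A.3 From polynomials to embeddings

For a degree bound $E$, let $\mathbf v(d)$ list the values of all monomials of degree at most $E$ in the document variables. This is a 0/1 vector of dimension at most $(nV+1)^E$. Grouping terms writes each polynomial $p$ of degree at most $E$ as

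$$
p(x)=\mathbf u_p(q)^\top\mathbf v(d),\qquad\|\mathbf u_p(q)\|_1\le\|p\|.\tag{2}
$$

If $p$ has integer coefficients, then $\mathbf u_p(q)$ is an integer vector.

*Proof of Theorem 3.1.* Let $k=2^{l-1}$ be a power of two in $[8\kappa/\epsilon^2,16\kappa/\epsilon^2]$. For each $r\in[k]$, independently draw $\theta$ uniformly from $\{1,\dots,Q\}$ and a family from Proposition A.1 with $\nu=\lceil\log(4/\epsilon)\rceil$. Let $f_r:=\sum_{\sigma\ge\theta}p_\sigma$, and let $b_r(x)\in\{0,1\}$ be the parity of $f_r(x)$.

The mean of $b_r(x)$ is within $\epsilon/4$ of $g(x)/Q$. By Hoeffding's inequality, the average of the $k$ bits is within $\epsilon/4$ of that mean except with probability $2e^{-\kappa}$. A union bound lets us fix the $f_r$ so that

$$
\Big|\frac1k\sum_rb_r(x)-s(x)\Big|\le\epsilon\quad\text{for all }x.
$$

We now use modulus amplification (Toda, 1991; Yao, 1990; Beigel and Tarui, 1994). Let

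$$
\omega(y):=\sum_{j=l}^{2l-1}\binom{2l-1}{j}y^j(1-y)^{2l-1-j}.
$$

Then $y^l$ divides $\omega(y)$, and $(1-y)^l$ divides $1-\omega(y)$. So for every integer $y$, the value $\omega(y)$ is congruent to the parity of $y$ modulo $2^l=2k$. Therefore $p:=\sum_r\omega(f_r)$ has degree at most $D'$ and satisfies $p(x)\equiv\sum_rb_r(x)\pmod{2k}$.

Let $\mathbf u(q)$ be the coordinatewise fractional part of $\mathbf u_p(q)/(2k)$. By (2), $\mathbf u(q)^\top\mathbf v(d)$ is congruent modulo 1 to $\frac1{2k}\sum_rb_r(x)$, which lies in $[0,\frac12]$. Twice its distance to $\mathbb Z$ is thus the average of the bits. The dimension is at most $(nV+1)^{D'}\le2^D$.

The scorer vanishes at 0 and has $2P$ linear pieces on $[0,P]$, which gives the two-layer network. For the deeper one, let $b=\lceil\log P\rceil$. Starting from $y/2^b$, apply the tent map $y\mapsto2\,\mathrm{ReLU}(y)-4\,\mathrm{ReLU}(y-\frac12)$ a total of $b+1$ times. ∎

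For the other two theorems we make all errors point downward. Polynomials with one-sided error go back to Tarui (1993).

**Lemma A.5.** *For every integer $\nu\ge1$ there is a random integer polynomial $p$ of complexity at most $\nu D'$ such that $p\le g$ always holds on all inputs, and $\Pr[p(x)=g(x)]\ge1-2^{-\nu}$ for each $x$.*

*Proof.* Let $f_1,\dots,f_\kappa$ be independent copies of $\sum_\sigma\sigma p_\sigma$ from Proposition A.1, each with failure probability at most $\zeta:=2^{-\nu}/(2\kappa)$. Put

$$
p:=f_1-\sum_{r=1}^\kappa(f_1-f_r)^2 .
$$

If some $f_r(x)$ equals $g(x)$, then $p(x)\le f_1(x)-(f_1(x)-g(x))^2\le g(x)$, because $y\le y^2$ for integers $y$. The event that all copies fail on some input has probability at most $2^{\kappa-2}\zeta^\kappa\le\zeta$. On that event, replace $p$ by 0. Now $p\le g$ always holds, and $\Pr[p(x)\ne g(x)]\le(\kappa+1)\zeta\le2^{-\nu}$. ∎

*Proof of Theorem 3.3.* Take $p$ from Lemma A.5 with $\nu=\lceil\log(1/\eta)\rceil$, and let $\mathbf u:=\mathbf u_p/Q$ in (2). Both properties follow from $|g/Q-s|\le\epsilon/2$. For the last claim, apply property 2 to the best document and property 1 to the retrieved one. ∎

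*Proof of Theorem 3.2.* Let

$$
r:=\lceil\epsilon L_1/2\rceil,\qquad\nu:=\Big\lceil\log\frac{2e}\epsilon+\frac{2\kappa}{\epsilon L_1(L_2-1)}\Big\rceil .
$$

Draw independent polynomials $p_{ij}$ from Lemma A.5, for $i\le L_1$ and $j<L_2$. Tokens have $L_2-1$ blocks of coordinates. Block $j$ of $\mathbf q_i$ is $\mathbf u_{p_{ij}}(q)/(QL_1)$. For $j<L_2$, the token $\mathbf d_j$ has $\mathbf v(d)$ in block $j$ and zeros elsewhere. Finally, $\mathbf d_{L_2}=0$. The ColBERT score is

$$
\frac1{QL_1}\sum_i\max\Big\{0,\ \max_{j<L_2}p_{ij}(x)\Big\}.
$$

Each summand lies in $[0,g(x)]$. It differs from $g(x)$ with probability at most $2^{-\nu(L_2-1)}$, independently over $i$. The probability that at least $r$ summands differ is at most

$$
\binom{L_1}r2^{-\nu r(L_2-1)}\le\Big(\frac{2e}\epsilon\,2^{-\nu}\Big)^{r(L_2-1)}\le2^{-\kappa}.
$$

So for some choice of the polynomials, fewer than $\epsilon L_1/2$ summands differ on every input. The score is then within $\epsilon/2$ of $g/Q$, and within $\epsilon$ of $s$. By (2), $\log S\le\nu D'+\log L_2$. The stated bound follows since $\kappa=O(n\log V)$ and $L_2-1\ge L_2/2$. ∎

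## B Proof of Theorem 3.4

The *sign-rank* of a 0/1 matrix $R$ is the least rank of a real matrix that is positive where $R=1$ and negative where $R=0$. We use the following consequence of Sherstov and Wu (2019, Theorem 1.2). For every $\delta>0$ there are constant-depth, polynomial-size AND/OR/NOT circuits $R:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ such that, for large $n$,

$$
\log\operatorname{sign-rank}(R)\ge n^{1-\delta/2}.\tag{3}
$$

We first realize $R$ as a CE. The construction is similar to that of London and Kanade (2025).

**Lemma B.1.** *Every constant-depth, polynomial-size AND/OR/NOT circuit on $(q,d)$ is computed exactly by a CE with $H=1$, $\Delta=O(1)$, $m=\mathrm{poly}(n)$, width $O(\log n)$ and $\Lambda=O(\log^2n)$.*

*Proof.* Rewrite the circuit with OR and NOR gates. Create one position for each input bit, gate and wire, with the output gate first. Position $i$ holds a label $\mathbf l_i$ and an address $\mathbf a_i$ in $\{\pm1\}^b$, where $b=O(\log n)$. It also holds a flag $f_i$, equal to 1 only for NOR gates, and a bit $y_i$. Initially $y_i$ is the input bit at input positions and 0 elsewhere.

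Inputs and gates have distinct labels. For each gate, its incoming wires share one further label, which is the gate's address. A wire's address is the label of its source. An input's address is its own label. Consider the simultaneous update

$$
y_i\leftarrow\big|f_i-\max\{y_j:\mathbf l_j=\mathbf a_i\}\big| .
$$

From round $2k$ onward, every gate of depth at most $k$ holds its correct value.

One layer performs this update. Use the logits $\ln(4m)\,(\mathbf a_i^\top\mathbf l_j+y_j)$. They are largest at the addressed positions with the largest bit, and smaller by at least $\ln(4m)$ elsewhere. So the attended bit $\bar y$ is within $\frac14$ of the required maximum. Clipping $2\bar y-\frac12$ to $[0,1]$ recovers the maximum, and a ReLU network completes the update.

The state is $(\mathbf l_i,\mathbf a_i,f_i,y_i,1)/\sqrt{2b+3}\in\mathbb B$. The logits are bilinear in the states, with norm $O(\log^2n)$. The update is $O(1)$-Lipschitz, and stays so when composed with projection onto $\mathbb B$. The readout returns $y_1$ clipped to $[0,1]$, and is $O(\sqrt{\log n})$-Lipschitz. ∎

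Let $s=R$, and take a ColBERT model that $\frac14$-approximates it. In both parts we represent the sign of $R-\frac12$ by a rational function and clear denominators, as in Beigel et al. (1995). Matrices are indexed by $(q,d)$ and all operations are entrywise. Rank is subadditive under sums and submultiplicative under entrywise products.

*Proof of (a).* Let $K:=L_2^{L_1}$. We may assume $K\le n$, since otherwise the claim is trivial. For each map $\phi:[L_1]\to[L_2]$, define

$$
T_\phi:=\tfrac54-\sum_i\mathbf q_i^\top\mathbf d_{\phi(i)} .
$$

This matrix has rank at most $L_2P+1\le KP+1$. The score is $\frac54-\min_\phi T_\phi$. Hence all $T_\phi$ are nonnegative, some $T_\phi$ is at most $\frac12$ where $R=1$, and all $T_\phi$ are at least 1 where $R=0$.

Let $\nu:=\lceil\log(2K)\rceil$. Then

$$
\sum_\phi\frac1{1+(2T_\phi^2)^\nu}-\frac12
$$

is positive where $R=1$ and negative where $R=0$. Multiplying by all $K$ denominators preserves signs and gives a matrix of rank at most $(K+1)\big(1+(KP+1)^{2\nu}\big)^K$. By (3),

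$$
n^{1-\delta/2}\le O\big(K\log^2n\,\log(2P)\big),
$$

which gives (a) for large $n$. ∎

*Proof of (b).* We may assume $L_1L_2^2\le n$. Let $Z:=\lceil48L_1S^2\rceil$, and round $Z\mathbf q_i$ and $Z\mathbf d_j$ to nearest integer vectors $\tilde{\mathbf q}_i$ and $\tilde{\mathbf d}_j$. Then

$$
\big|\tilde{\mathbf q}_i^\top\tilde{\mathbf d}_j/Z^2-\mathbf q_i^\top\mathbf d_j\big|\le3S^2/Z\le\frac1{16L_1}.\tag{4}
$$

Let $U_{ij}:=L_2\,\tilde{\mathbf q}_i^\top\tilde{\mathbf d}_j+j$. These integer matrices have rank at most $P+1$. Their entries have magnitude at most $2^{b-1}$ for some integer $b=\Theta(\log(2Sn))$. For fixed $i$ they never tie, since they differ modulo $L_2$. Moreover, $\sum_i\max_jU_{ij}/(L_2Z^2)$ is within $\frac14+\frac1{16}+\frac1{16}=\frac38$ of $R$.

Following Newman (1964), for an integer $\nu\ge1$ let

$$
N(y):=\prod_{l=0}^b(y+2^l)^{2\nu},\qquad\psi(y):=\frac{N(y)}{N(y)+N(-y)}\in[0,1].
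$$

If $1\le y\le2^b$, some $2^l$ is within a factor two of $y$, and so $N(-y)/N(y)\le9^{-\nu}$. Thus $\psi(y)$ is within $9^{-\nu}$ of $\mathbb 1[y>0]$ whenever $1\le|y|\le2^b$. It follows that

$$
\Psi:=\sum_{i,j}U_{ij}\prod_{j'\ne j}\psi(U_{ij}-U_{ij'})
$$

is within $L_1L_2^2\,2^b9^{-\nu}$ of $\sum_i\max_jU_{ij}$. For some $\nu=O(b)$ this error is below $\frac18$. Then $\Psi-L_2Z^2/2$ has the sign of $R-\frac12$.

Multiplying by all the positive denominators gives a polynomial in the $U_{ij}$ of degree $E=O(L_1L_2^2b^2)$. Its rank is at most $(1+L_1L_2(P+1))^E$. By (3),

$$
n^{1-\delta/2}\le O\big(L_1L_2^2\log^3(2Sn)\big),
$$

which gives (b) for large $n$. ∎

## C Proof of Theorem 3.5

*Proof of (a).* By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^k$ with minimum distance at least $k/4$ and $N:=|\mathcal C|\ge2^{k/6}$. We use its words, padded with zeros, as queries and documents.

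Embed the (position, token) pairs as orthonormal vectors. In the first layer, let position 1 average the $2k$ code positions uniformly, obtaining $\mathbf z(q,d)$. The vectors $\hat{\mathbf z}(q,d):=\sqrt{2k}\,\mathbf z(q,d)$ have unit norm. For distinct pairs in $\mathcal C^2$, their inner product is at most $\frac78$.

For any $R\subseteq\mathcal C^2$, consider the 1-Lipschitz function

$$
y(\mathbf z):=\max_{(q,d)\in R}\mathrm{ReLU}\Big(\mathbf z^\top\hat{\mathbf z}(q,d)-\frac7{8\sqrt{2k}}\Big),
$$

with $y=0$ if $R$ is empty. It equals $1/(8\sqrt{2k})$ on the pairs in $R$, and 0 on the other pairs in $\mathcal C^2$. The first layer stores $y$ in one coordinate. Each later layer, and the readout, multiplies this coordinate by $\Lambda$ and clips it to $[0,1]$. By the choice of $k$, the score is at least $3\epsilon$ on $R$ and 0 on $\mathcal C^2\setminus R$. Thresholding any $\epsilon$-approximation at $3\epsilon/2$ recovers $R$.

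Suppose that each of these CEs has a student in which $L_1$, $L_2$, $P$ and the number of units are at most $U$, where $U\ge2$. Treat the shape, the scorer weights and all token embeddings on $\mathcal C$ as parameters. These students form a class with $NU^{O(1)}$ real parameters that shatters the $N^2$ pairs. Evaluating a student takes $U^{O(1)}+O(\log N)$ arithmetic operations and comparisons, including the table lookups.

A class with $p$ real parameters, evaluated by $T$ such operations, has VC dimension $O(pT)$ (Goldberg and Jerrum, 1995). Hence $N^2\le NU^{O(1)}\log N$, and so $U\ge2^{\Omega(k)}$. ∎

*Proof of (b).* Put the query bits in positions $1,\dots,n$ and the document bits in positions $n+1,\dots,2n$. Each state is initially its bit. In layer 1, position $i\le n$ attends only to position $n+i$ and stores the minimum of the two bits. In layer 2, position 1 averages the first $n$ positions, obtaining $q^\top d/n$.

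Apply the $\Lambda$-Lipschitz map $y\mapsto\mathrm{dist}(\Lambda y,2\mathbb Z)$ to this value in each of layers $2,\dots,\Delta$ and in the readout. Since $\Lambda$ is an integer, these $\Delta$ maps compose to $y\mapsto\mathrm{dist}(\Lambda^\Delta y,2\mathbb Z)$. Thus $s(q,d)=q^\top d\bmod2$.

By averaging, some fixed DE of size $S$ is within $\frac14$ of $s$ on at least two thirds of all pairs. Round it as in (4), with $L_1=1$, and let

$$
G:=2Z^2-4\,\tilde{\mathbf q}_1^\top\tilde{\mathbf d}_1+1 .
$$

This matrix has odd integer entries of magnitude $(2S)^{O(1)}$ and rank at most $S+1$. Its sign is $(-1)^{q^\top d}$ on at least two thirds of the pairs.

Wunderlich (2026, Theorem 1.2) proves that, for large $n$, every integer matrix without zero entries that has this sign property satisfies

$$
\log(2+\operatorname{rank}G)\cdot\log\big(2+\max_{q,d}|G_{q,d}|\big)=\Omega(\sqrt n).
$$

Therefore $\log(2S)=\Omega(n^{1/4})=\Omega(\Lambda^{\Delta/4})$. ∎
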